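# Models made of quantized data

Claude

*Autonomous unpublished manuscript*

## An approximate converse to likelihood logconcavity

When a linear signal in logconcave noise passes through a quantizer with convex regions, the likelihood of the output is logconcave. This is proved in [1] by means of Prékopa's theorem [2], and it has antecedents in [3], [4]. We ask the opposite question: *which models with logconcave likelihood arise in this way?*

The answer is that, in the limit, all continuous ones do. On any compact parameter set, every logconcave model that is continuous in total variation is arbitrarily close, in Le Cam's distance, to a convex quantization of a linear signal in white Gaussian noise. For models with finitely many outcomes and positive, sufficiently smooth probabilities, $n$ noise dimensions give an error $O(1/n)$ when the scale is known. In Gaussian noise, this order cannot be improved in general.

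There is good reason to expect a negative answer. A convex quantizer with two outputs is a comparator, so the derivative of its likelihood in a scalar $x$ is logconcave up to sign. Now take a coin with success probability
$$q(x)=\tfrac12+\tfrac14x+\tfrac1{100}x^3,\qquad |x|<1. \tag{1}$$
Both $q$ and $1-q$ are logconcave, because $|q''|\le (q')^2$. Yet $q'$ has a strict minimum at $0$, so no comparator produces (1). This gap is known from the study of bi-logconcave distribution functions [5]. Extra regions add flexibility, but they also tend to reveal more about $x$ than the coin does.

The closest earlier results cover special models or a single region. The multinomial logit model is a convex quantization in Gumbel noise [6]. One logconcave function is a limit of normalized section volumes of convex bodies [7], but the bodies obtained for different outcomes need not fit together. The converses to Prékopa's theorem in [8] also concern a single function or domain. For Gaussian data and convex partitions, [9], [10] study when and how the mean can be estimated. Channel simulation [11], [12] produces prescribed output laws, without requiring convex regions or equivalence in both directions. To our knowledge, the class of all convex-quantized models has not been determined before.

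We first reduce a logconcave model to finitely many functions. We then represent each function by many polyhedra, and pack all of them into a common container. The packing adapts an idea from cryptography, the affine randomized encoding [13], [14]. We close with the limits of the approximation and some consequences.

## LOGCONCAVE MODELS

Let $\Theta\subseteq\mathbb R^p$ be open and convex. A model $\mathcal P=(P_\theta)_{\theta\in\Theta}$ is given by jointly measurable probability densities $\mathcal L(\theta;\omega)$ with respect to a $\sigma$-finite measure $\mu$. For measures and densities, $\|\cdot\|$ denotes the $L^1$ norm.

We call $\mathcal P$ a *logconcave model* if every $\mathcal L(\cdot\,;\omega)$ is logconcave, with zeros allowed, and $\theta\mapsto P_\theta$ is continuous in this norm. We use Prékopa's theorem in the following form: integrating a logconcave function over some of its variables gives a logconcave function of the others [2].

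Fix a compact set $K\subset\Theta$. Le Cam's distance $\Delta_K(\mathcal P,\mathcal P')$ [16] is the infimum of those $\varepsilon$ for which there are Markov kernels $T,T'$, independent of $\theta$, with
$$\|TP_\theta-P'_\theta\|\le\varepsilon,\qquad \|T'P'_\theta-P_\theta\|\le\varepsilon\qquad\text{for all }\theta\in K .$$
A small distance thus means that each kind of data can be simulated from the other.

Fix also a compact convex polytope $X\subset\Theta$ whose interior contains $K$. A *profile* is a finite family $q_1,\dots,q_k$ of positive, continuous, logconcave functions on $X$ with $\sum_jq_j\le1$. A model is *$\delta$-close* to the profile if there are mutually singular probability measures $\nu_j$ with
$$\Big\|P_\theta-\sum_jq_j(\theta)\nu_j\Big\|\le\delta\qquad\text{for all }\theta\in K. \tag{2}$$
In that case, $\sum_jq_j\ge1-\delta$ on $K$.

If two models are $\delta$-close and $\delta'$-close to the same profile, their distance is at most $\delta+\delta'$. Indeed, a kernel can read $j$ from one observation and then draw from the $j$th measure of the other model.

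**Lemma 1** (Finitely many likelihood shapes are enough). *For every $\delta>0$, every logconcave model is $\delta$-close to some profile.*

*Proof:* Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathbf I)$, and define
$$\tilde{\mathcal L}(\theta;\omega)=\int_X\mathcal L(t;\omega)\,\varphi_\sigma(\theta-t)\,dt .$$
Then $\int\tilde{\mathcal L}\,d\mu\le1$. Because the model is continuous and $K$ is interior to $X$, we can choose $\sigma$ so that $\int|\tilde{\mathcal L}-\mathcal L|\,d\mu\le\delta/3$ on $K$.

Let $E$ be the set of $\omega$ with $0<\int_X\mathcal L(t;\omega)\,dt<\infty$. Outside $E$, the function $\tilde{\mathcal L}$ vanishes $\mu$-almost everywhere. Fix $\theta_0\in X$ and, for $\omega\in E$, let
$$\phi_\omega=\log\tilde{\mathcal L}(\cdot\,;\omega)-\log\tilde{\mathcal L}(\theta_0;\omega).$$
This function is concave by Prékopa's theorem. Its gradient is an average of $(t-\theta)/\sigma^2$ over $t\in X$, so it is bounded on $X$ uniformly in $\omega$.

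By the Arzelà–Ascoli theorem, finitely many of these functions, say $\phi_1,\dots,\phi_k$, approximate all the others within $\delta/3$ on $X$. Let $E_j$ be the measurable set of $\omega$ for which $\phi_j$ is the first to do so. Put $m_j=\int_{E_j}\tilde{\mathcal L}(\theta_0;\omega)\,d\mu$, and discard the indices with $m_j=0$.

Let $\nu_j$ have density $\tilde{\mathcal L}(\theta_0;\cdot)/m_j$ on $E_j$, and let $q_j=m_je^{\phi_j-\delta/3}$. For $\theta\in X$, the density of $\sum_jq_j(\theta)\nu_j$ lies almost everywhere between $e^{-2\delta/3}\tilde{\mathcal L}(\theta;\cdot)$ and $\tilde{\mathcal L}(\theta;\cdot)$. This gives both $\sum_jq_j\le1$ and (2). ∎

## LOGCONCAVE MODELS FROM QUANTIZED MEASUREMENTS

As in [1], a convex quantizer is a map $Q$ from $\mathbb R^n$ to a countable set whose regions $Q^{-1}(z)$ are convex. We denote by $\mathcal Q$ the model of
$$z=Q(\mathbf y),\qquad \mathbf y=\psi^{-1}(\mathbf S\mathbf x+\mathbf w), \tag{3}$$
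where $\mathbf S\in\mathbb R^{n\times m}$, $\psi>0$, and $\mathbf w$ has a logconcave density. By [1, Theorem 1], its likelihood is jointly logconcave in $(\mathbf x,\psi)$.

Below, a *polyhedron* is an intersection of finitely many open or closed half-spaces, and may be empty. Our main result is the following. Its proof closes this section.

**Theorem 1** (Logconcave models are limits of convex quantizers). *Fix a logconcave density $f$ on $\mathbb R$, for example the standard normal, and let the entries of $\mathbf w$ be independent with density $f$. Let $\mathcal P$ be a logconcave model on $\Theta$, and let $K\subset\Theta$ be compact. Then,*

*a) if $\theta=\mathbf x\in\mathbb R^m$ and $\psi=1$, for every $\varepsilon>0$ there are $n$, $\mathbf S$, and a quantizer with finitely many polyhedral regions such that $\Delta_K(\mathcal P,\mathcal Q)\le\varepsilon$;*

*b) the same holds if $\theta=(\mathbf x,\psi)$ and $\Theta\subseteq\mathbb R^m\times(0,\infty)$;*

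*c) if, in a), $\mathcal P$ has finitely many outcomes whose probabilities are positive and of class $C^m$, then $\Delta_K(\mathcal P,\mathcal Q)\le C/n$ is achievable for every $n$, where $C$ depends only on $\mathcal P$ and $K$.*

We will assign many regions to each member $q_j$ of a profile, with likelihoods nearly proportional to $q_j$. The identity of a region then says almost nothing about $\theta$ beyond its label $j$. The difficulty is to keep the regions convex and disjoint while they capture almost all the probability for every $\theta$.

This is a geometric problem. We write $|\cdot|$ for volume, and $\mathcal C(t)$ for the section at $t$ of a set $\mathcal C\subset\mathbb R^p\times\mathbb R^N$.

**Lemma 2** (Profiles are section volumes of convex packings). *For every profile there is a constant $B$ with the following property. For every integer $d\ge B$, there are a compact set $\Omega\subset\mathbb R^N$ of positive volume and finitely many disjoint polyhedra $\mathcal C_i\subset X\times\Omega$. These carry labels $j(i)$ and weights $c_i\ge0$ such that $\sum_{i:j(i)=j}c_i=1$ for every $j$, and*
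$$\sum_i\left|\frac{|\mathcal C_i(t)|}{|\Omega|}-c_i\,q_{j(i)}(t)\right|\le\frac Bd\qquad\text{for all }t\in X. \tag{4}$$
*If the $q_j$ are of class $C^p$ on a neighborhood of $X$, we can take $N\le Bd$.*

*Proof:* Throughout, $d$ is large, and implied constants depend only on the profile and on $X$.

*Concave roots.* We use the approximation $q\approx(1+d^{-1}\log q)^d$, as in [7]. A continuous concave function on $X$ is a uniform limit of minima of finitely many affine functions. Hence there is such a minimum $h_j$ with
$$1+d^{-1}\log q_j-d^{-2}\le h_j\le1+d^{-1}\log q_j .$$
Since $\log q_j$ is bounded,
$$0<h_j\le1,\qquad 0\le q_j-h_j^d=O(1/d). \tag{5}$$

*Polynomial offsets.* Let
$$g(u)=\sum_{l=0}^{3d}\binom{d+l-1}{l}(1-u)^l .$$
Then $u^dg(u)$ is the probability of at least $d$ successes in $4d$ independent trials with success probability $u$. By Hoeffding's inequality,
$$1-1/d\le1-e^{-d/2}\le u^dg(u)\le1\qquad\text{for }u\in[1/2,1]. \tag{6}$$

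Put $\bar o_j=8j/d+\sum_{l<j}q_l$. Choose polynomials $o_j$, of degree at most some $D$, with $|o_j-\bar o_j|\le1/d$ on $X$. In particular, $|o_j|\le2$ there.

*Sliding boxes.* We apply Lemmas 4 and 5, proved in the next section, to the products $o_j(t)g(u)$. They give a closed box $A\subset\mathbb R^M$, a polynomial $\gamma$ on $\mathbb R^M$, congruent open boxes $R_1,\dots,R_J$ with
$$(1-1/d)|A|\le J|R_1|\le|A|,$$
and affine maps $\ell_{j\beta}$ and $\lambda_{j\beta}$ of $(t,u)$. For each $j$ and each $(t,u)\in X\times[1/2,1]$, the $J$ boxes $R_\beta+\ell_{j\beta}(t,u)$ are disjoint and lie in $A$. Moreover,
$$|\gamma(\mathbf a)+\lambda_{j\beta}(t,u)-o_j(t)g(u)|\le1/d\qquad\text{for }\mathbf a\in R_\beta+\ell_{j\beta}(t,u). \tag{7}$$

*The container.* Let $N=d+1+M$, with coordinates $(\mathbf v,v_0,\mathbf a)\in\mathbb R^d\times\mathbb R\times\mathbb R^M$. From now on,
$$u=v_1+\dots+v_d,\qquad \zeta=u^d\,\big(v_0+\gamma(\mathbf a)\big),\qquad \kappa=1+\frac{8k+4}d .$$
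Define the compact set
$$\Omega=\{\mathbf v\ge0,\ \ 1/2\le u\le1,\ \ \mathbf a\in A,\ \ 0\le\zeta\le\kappa\}.$$
Integrating first over $v_0$, we obtain
$$|\Omega|=|A|\,\kappa\int_{1/2}^1u^{-d}\frac{u^{d-1}}{(d-1)!}\,du=\frac{|A|\,\kappa\,d\log2}{d!}. \tag{8}$$

*The polyhedra.* For $i=(j,b,\beta)$ with $b\in\{1,\dots,2^d\}$, let $\mathcal C_i$ be defined by
$$t\in X,\qquad \mathbf v\ge0,\qquad 1/2\le u\le b^{-1/d}h_j(t),$$
$$b-1<v_0-\lambda_{j\beta}(t,u)<b,\qquad \mathbf a-\ell_{j\beta}(t,u)\in R_\beta .$$
These conditions amount to finitely many affine inequalities.

On $\mathcal C_i$, we have $0<u^d(v_0-\lambda_{j\beta})<h_j^d\le q_j$. By (6) and (7),
$$|u^d(\gamma+\lambda_{j\beta})-\bar o_j|\le \frac1d+|o_j|\,|u^dg-1|+|o_j-\bar o_j|\le\frac4d .$$
Adding the two estimates gives
$$\bar o_j(t)-4/d<\zeta<\bar o_j(t)+q_j(t)+4/d .$$

For fixed $t$, these $k$ intervals are disjoint and lie in $[0,\kappa]$. Therefore $\mathcal C_i\subset X\times\Omega$, and a point of $\mathcal C_i$ determines $j$. It then determines $\beta$, because the translated boxes are disjoint, and finally it determines $b$. Hence the $\mathcal C_i$ are disjoint.

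*Their volumes.* Integrating first over $v_0$ and $\mathbf a$, we find
$$|\mathcal C_i(t)|=\frac{|R_1|}{d!}\left(\frac{h_j(t)^d}{b}-2^{-d}\right)_+ .$$
Let $H=\sum_{b\le2^d}1/b=d\log2+O(1)$ and $c_i=1/(JHb)$. These weights sum to one for each $j$. By (8),
$$\frac{|\mathcal C_i(t)|}{|\Omega|}=\kappa'c_i\big(h_j(t)^d-b2^{-d}\big)_+,\qquad \kappa'=\frac{J|R_1|}{|A|}\cdot\frac{H}{\kappa\,d\log2}=1+O(1/d).$$
Since $\sum_{b,\beta}c_i\,b2^{-d}=1/H$, the left side of (4) is at most
$$|\kappa'-1|+\sum_j(q_j-h_j^d)+\frac kH .$$
This is $O(1/d)$ by (5).

*The dimension.* By Jackson's theorem [17], a function of class $C^p$ near $X$ is approximated on $X$ within $O(D^{-p})$ by polynomials of degree $D$. In the smooth case we can therefore take $D^p=O(d)$. Lemma 4 then gives $M=O(D^p+d)=O(d)$. ∎

The container $\Omega$ need not be convex, so the uniform law on it is not an admissible noise. The next lemma, a standard exhaustion argument, removes this obstacle.

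**Lemma 3** (Any noise can be paved with containers). *Let $\Omega\subset\mathbb R^N$ be compact with positive volume. Every probability density on $\mathbb R^N$ is an $L^1$ limit of finite mixtures of uniform laws on disjoint translated and rescaled copies of $\Omega$.*

*Proof:* Finite mixtures of uniform laws on disjoint open cubes are dense, so it suffices to treat one open cube. Some copy of $\Omega$ fills a fraction $\alpha>0$ of it.

Every bounded open set contains finitely many disjoint open cubes that fill half its volume. Hence it contains finitely many disjoint copies of $\Omega$ that fill a fraction $\alpha/2$. What remains is open again. After $l$ repetitions, the uncovered fraction of the cube is at most $(1-\alpha/2)^l$. ∎

*Proof of Theorem 1:* By Lemma 1, take a profile to which $\mathcal P$ is $\delta$-close, and apply Lemma 2. Let $W$ be the law of $N$ independent samples from $f$. By Lemma 3, $W$ is within $\delta$ of a mixture of uniform laws on disjoint copies of $\Omega$.

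We copy the packing into each of these containers, leaving the coordinate $t$ unchanged, and multiply the weights by the mixture weights. After renaming, we have disjoint polyhedra $\mathcal C_i$, whose weights still sum to one for each label, such that
$$\sum_i\big|W(\mathcal C_i(t))-c_i\,q_{j(i)}(t)\big|\le B/d+\delta . \tag{9}$$
This holds for all $t\in\mathbb R^p$ if we set $q_j=0$ outside $X$.

We now feed the packing with an accurate estimate of $\theta$. Split $\mathbf y=(\mathbf y',\mathbf y'',\mathbf y''')\in\mathbb R^m\times\mathbb R^N\times\mathbb R^{n'}$, split $\mathbf w$ in the same way, and let $\mathbf S\mathbf x=(G\mathbf x,0,0)$ for a gain $G>0$.

For a), take $n'=0$ and $\xi=1$, and define
$$\Pi(\mathbf y)=(\mathbf y'/G,\ \mathbf y''),\qquad \hat\theta=\mathbf x+\mathbf w'/G .$$

For b), define
$$\rho(\mathbf y)=\frac{\|\mathbf y'''\|_1}{n'\,\mathbb E|w_1|},\qquad \Pi(\mathbf y)=\frac{(\mathbf y'/G,\ 1,\ \mathbf y'')}{\rho(\mathbf y)},$$
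$$\xi=\frac{\|\mathbf w'''\|_1}{n'\,\mathbb E|w_1|},\qquad \hat\theta=\frac{(\mathbf x+\mathbf w'/G,\ \psi)}{\xi}.$$

In both cases, $\Pi(\mathbf y)=(\hat\theta,\mathbf w''/\xi)$. For each $i$ and each open orthant $O$ of $\mathbb R^{n'}$, we introduce an output $z=(i,O)$ with
$$Q^{-1}(z)=\{\mathbf y:\ \mathbf y'''\in O,\ \Pi(\mathbf y)\in\mathcal C_i\},\qquad c_z=c_i\Pr(\mathbf w'''\in O),\qquad j(z)=j(i).$$
In a), the orthant is omitted. These regions are disjoint. They are polyhedra because $\Pi$ is linear in a), while in b) the denominator $\rho$ is linear and positive on each orthant.

Let $W_\xi$ be the law of $\mathbf w''/\xi$ for fixed $\xi$. Conditioning on $(\mathbf w',\mathbf w''')$ and using (9), we obtain
$$\sum_z\big|\mathcal L(\theta;z)-c_z\,q_{j(z)}(\theta)\big|\le \frac Bd+\delta+\mathbb E\|W_\xi-W\|+\mathbb E\sum_j|q_j(\hat\theta)-q_j(\theta)| .$$

Let $G\to\infty$ and, in b), $n'\to\infty$. Then $\xi\to1$ and $\hat\theta\to\theta$ in probability, uniformly on $K$. Dilation is continuous in $L^1$. The $q_j$ are bounded, and they are uniformly continuous on a neighborhood of $K$. Both expectations therefore tend to zero, and we can ensure that
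$$\sum_z\big|\mathcal L(\theta;z)-c_z\,q_{j(z)}(\theta)\big|\le\eta:=B/d+2\delta\qquad\text{on }K. \tag{10}$$

It remains to complete $Q$. The finitely many hyperplanes that define our regions partition $\mathbb R^n$ into finitely many relatively open polyhedra. Each of these lies inside one region or misses all of them. We make those of the second kind into additional regions. By (10), their total probability on $K$ is at most $1-\sum_jq_j+\eta\le\delta+\eta$.

Hence $\mathcal Q$ is $(2\eta+\delta)$-close to the profile, with $\nu_j$ given by the weights $c_z$ of label $j$. We conclude that
$$\Delta_K(\mathcal P,\mathcal Q)\le2B/d+6\delta .$$
Choosing first $\delta$ and then $d$ proves a) and b).

For c), the outcome probabilities themselves form a profile that works for every $\delta$. Taking $\delta=1/d$ gives distance at most $(2B+6)/d$ in dimension at most $m+Bd$. Larger dimensions are reached by adding coordinates that $Q$ ignores, and small $n$ are covered by $\Delta_K\le2$. ∎

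## SLIDING BOXES

In Lemma 2, the sets with label $j$ had to be stacked above those with smaller labels, at a height that depends nonlinearly on $t$. Moving a section along a curved path destroys convexity. The way out is visible in the identity
$$(r+s)^2+(-2rs-r^2)=s^2 .$$
As $s$ varies, the point $(a,v_0)=(r+s,\,-2rs-r^2)$ travels along a straight line. Nevertheless, its height $v_0+a^2$ above a fixed parabola equals $s^2$, whatever the value of $r$.

We extend this to arbitrary polynomials. Consider a family of polynomials $F_{\mathbf c}(\mathbf s)$ indexed by a coefficient vector $\mathbf c$. An *affine encoding of length $M$* consists of a polynomial $\gamma$ on $\mathbb R^M$ and polynomials $\ell=(\ell_1,\dots,\ell_M)$ and $\lambda$ in $(\mathbf s,\mathbf r,\mathbf c)$ such that
$$\gamma\big(\mathbf r+\ell(\mathbf s,\mathbf r,\mathbf c)\big)+\lambda(\mathbf s,\mathbf r,\mathbf c)=F_{\mathbf c}(\mathbf s)\qquad\text{for all }\mathbf r\in\mathbb R^M . \tag{11}$$
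We require that $\ell$ and $\lambda$ be affine in $\mathbf s$, and that $\ell_i$ involve only $r_1,\dots,r_{i-1}$ among the entries of $\mathbf r$. We call the $r_i$ *masks* and the $r_i+\ell_i$ *encoded coordinates*. Note that $\gamma$ is the same for all $\mathbf c$.

This is a real, triangular version of the randomized encodings of [13], [14]. Part b) below uses Beaver's multiplication device [15].

**Lemma 4** (Polynomials have short affine encodings).

*a) The polynomials of degree at most $D$ in $p$ variables have an affine encoding of length $M(p,D)=p-1+\binom{D+p}{p}$.*

*b) The products $o(t)g(u)$, with $o$ as in a) and $g$ univariate of degree at most $D'$, have one of length $2M(p,D)+2M(1,D')+2$.*

*Proof:* For a), take masks $\mathbf r\in\mathbb R^p$, followed by one mask $r'_\alpha$ for each multi-index with $0<|\alpha|\le D$, in order of decreasing $|\alpha|$. For each $\alpha$, choose an index $i(\alpha)$ with $\alpha_{i(\alpha)}>0$. With $\mathbf e_i$ the $i$th unit vector, expand the following polynomial in $Z$:
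$$Y(Z)=F(Z-\mathbf r)+\sum_{0<|\alpha|\le D}r'_\alpha\,Z^{\alpha-\mathbf e_{i(\alpha)}}\big(Z_{i(\alpha)}-r_{i(\alpha)}-s_{i(\alpha)}\big)=\sum_{|\alpha|\le D}Y_\alpha Z^\alpha .$$
Every $Y_\alpha$ is affine in $\mathbf s$. For $\alpha\ne0$, the only masks in $Y_\alpha-r'_\alpha$ are $\mathbf r$ and those $r'_{\alpha'}$ with $|\alpha'|=|\alpha|+1$.

We may therefore take $\mathbf a=\mathbf r+\mathbf s$ and the $Y_\alpha$, $\alpha\neq0$, as encoded coordinates. With $\gamma=\sum_{\alpha\ne0}Y_\alpha\mathbf a^\alpha$ and $\lambda=Y_0$, we have $\gamma+\lambda=Y(\mathbf a)=F(\mathbf s)$.

For b), use a) with separate masks to write $\gamma_1+\lambda_1=o(t)$ and $\gamma_2+\lambda_2=g(u)$. Append two masks $\eta_1,\eta_2$, with encoded coordinates $a'_i=\eta_i+\lambda_i$. Then use a) twice more, with fresh masks, to write
$$\gamma_3+\lambda_3=-\eta_2\,o(t),\qquad \gamma_4+\lambda_4=-\eta_1\,g(u).$$
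The polynomials $\gamma_3,\gamma_4$ do not depend on the coefficients being encoded, so they do not depend on $\eta_1,\eta_2$. Set
$$\gamma=(\gamma_1+a'_1)(\gamma_2+a'_2)+\gamma_3+\gamma_4,\qquad \lambda=\lambda_3+\lambda_4-\eta_1\eta_2 .$$
Then $\gamma+\lambda=(o+\eta_1)(g+\eta_2)-\eta_2o-\eta_1g-\eta_1\eta_2=og$. ∎

Freezing the masks on a grid turns an encoding into a linear motion without collisions.

**Lemma 5** (Affine encodings make boxes slide). *Let $F_1,\dots,F_k$ belong to a family with an affine encoding $(\gamma,\ell,\lambda)$ of length $M$. Let $\mathcal B$ be a compact set of values of $\mathbf s$, and let $0<\delta<1$. Then there are a closed box $A\subset\mathbb R^M$, congruent open boxes $R_1,\dots,R_J$ of total volume at least $(1-\delta)|A|$, and affine maps $\ell_{j\beta},\lambda_{j\beta}$ such that, for every $j$ and $\mathbf s\in\mathcal B$,*

*a) the $J$ boxes $R_\beta+\ell_{j\beta}(\mathbf s)$ are disjoint and lie in $A$;*

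*b) $|\gamma(\mathbf a)+\lambda_{j\beta}(\mathbf s)-F_j(\mathbf s)|\le\delta$ for all $\mathbf a\in R_\beta+\ell_{j\beta}(\mathbf s)$.*

*Proof:* Let $\mathbf c_j$ be the coefficient vector of $F_j$. We choose $T_1,\dots,T_M$ in order. Given $T_1,\dots,T_{i-1}$, let $U_i$ bound $|\ell_i(\mathbf s,\mathbf r,\mathbf c_j)|$ for all $j$, all $\mathbf s\in\mathcal B$, and $|r_{i'}|\le T_{i'}$ for $i'<i$. Then take $T_i>MU_i/\delta$.

Let $A=\prod_i[-T_i-U_i,\,T_i+U_i]$. The smaller box $\prod_i[-T_i,T_i]$ has volume at least $(1-\delta)|A|$. Divide it by a regular grid into open boxes $R_\beta$ with centers $\mathbf r_\beta$, and set
$$\ell_{j\beta}(\mathbf s)=\ell(\mathbf s,\mathbf r_\beta,\mathbf c_j),\qquad \lambda_{j\beta}(\mathbf s)=\lambda(\mathbf s,\mathbf r_\beta,\mathbf c_j).$$

The translated boxes lie in $A$. Given two different boxes, let $i$ be the first coordinate in which their centers differ. Both receive the same shift in that coordinate, because $\ell_i$ involves only earlier masks. They therefore remain disjoint, which proves a).

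By (11), the error in b) vanishes at the center of each translated box. Since $\gamma$ is uniformly continuous on $A$, and $A$ was fixed before the grid, a fine enough grid gives b). ∎

## LIMITS OF THE APPROXIMATION

The next result shows that the rate in Theorem 1c) is optimal for Gaussian noise. It also shows that finitely many regions cannot always make the error vanish.

**Theorem 2** (Finite resources leave an error). *Let $m=1$ and $\psi=1$.*

*a) Let $\mathcal P$ be the coin with success probability $2^{-x}$, $x>0$, and let $K=[1,3]$. If $\mathbf w\sim\mathcal N(0,\mathbf I_n)$ and $n\ge12$, then every $\mathbf S$ and every convex quantizer satisfy $\Delta_K(\mathcal P,\mathcal Q)\ge1/(5000\,n)$.*

*b) There is a logconcave model with two outcomes on $(-1,1)$ such that, for $K=[-1/2,1/2]$, we have $\Delta_K(\mathcal P,\mathcal Q)>0$ for every $n$, every $\mathbf S$, every logconcave noise density, and every convex quantizer with finitely many regions.*

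*Proof:* For a), suppose that $\Delta_K<\varepsilon$. The two kernels provide numbers $\tau_z\in[0,1]$ and probability vectors $(\alpha_z),(\beta_z)$ such that, on $K$,
$$\Big|\sum_z\tau_z\mathcal L(x;z)-2^{-x}\Big|\le\varepsilon,\qquad \sum_z\big|\mathcal L(x;z)-2^{-x}\alpha_z-(1-2^{-x})\beta_z\big|\le\varepsilon .$$
Let $a=1-\sum_z\tau_z\alpha_z$ and $b=\sum_z\tau_z\beta_z$. At $x=1$ and $x=3$, these bounds give $|b-a|\le4\varepsilon$ and $|7b-a|\le16\varepsilon$. Hence $b\le4\varepsilon$ and $a\le8\varepsilon$.

Let $\nu$ be the Gaussian measure restricted to the ball $\|\mathbf w\|_2^2\le6n$. Since $\mathbb E\,e^{\|\mathbf w\|_2^2/4}=2^{n/2}$, the discarded mass is at most $e^{-n}$. Define
$$\bar{\mathcal L}_z(x)=\nu\big(Q^{-1}(z)-\mathbf Sx\big),\qquad e_z(x)=|\bar{\mathcal L}_z(x)-2^{-x}\alpha_z| .$$
Then, on $K$,
$$\sum_z\tau_ze_z(x)\le\varepsilon+b+e^{-n}\le5\varepsilon+e^{-n}. \tag{12}$$

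We use the Borell–Brascamp–Lieb inequality [18], [19]. It states that, if a measure on $\mathbb R^n$ has a density whose power $1/r$ is concave on its convex support, then, with $s=1/(n+r)$,
$$\nu\big(\tfrac12A_0+\tfrac12A_1\big)^s\ge\tfrac12\nu(A_0)^s+\tfrac12\nu(A_1)^s$$
for convex sets of positive measure. It applies with $r=6n$ and $s=1/(7n)$, because $e^{-\|\mathbf w\|_2^2/(12n)}$ is concave on our ball.

Put $m_z=\alpha_z-2e_z(1)-8e_z(3)$. Then $\bar{\mathcal L}_z(1)\ge m_z/2$ and $\bar{\mathcal L}_z(3)\ge m_z/8$. By the convexity of $Q^{-1}(z)$,
$$4\bar{\mathcal L}_z(2)\ge\chi\,m_z,\qquad \chi=\cosh(s\log2)^{1/s}\in[1+s/5,\,2],$$
where the inequality is trivial if $m_z\le0$. Since $4\bar{\mathcal L}_z(2)\le\alpha_z+4e_z(2)$, it follows that
$$(\chi-1)\alpha_z\le4e_z(1)+4e_z(2)+16e_z(3).$$
Multiplying by $\tau_z$, summing, and using (12), we obtain
$$\frac{1-8\varepsilon}{35n}\le24\,(5\varepsilon+e^{-n}).$$
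For $n\ge12$ we have $24ne^{-n}<0.002$, and therefore $\varepsilon>1/(5000n)$.

For b), choose $V\in C^2[-1,1]$ with $V(0)=V'(0)=0$, $|V''|\le1/100$, and $V''$ nowhere differentiable. Let $q(x)=1/2+x/4+V(x)$. Then $0<q<1$ and $|q''|\le(q')^2$, so the coin with success probability $q$ is a logconcave model.

Suppose that $\Delta_K=0$. Kernels between finite alphabets form a compact set, so $q=\sum_z\tau_z\mathcal L(\cdot\,;z)$ on $K$ for some numbers $\tau_z$.

Separating each region from the others by hyperplanes shows that it agrees with a polyhedron up to a null set. For a region of positive volume, let $\mathbf n_\Gamma$ be the outer unit normal of its facet $\Gamma$. Integration along lines parallel to $\mathbf S$ gives
$$\mathcal L(x_1;z)-\mathcal L(x_0;z)=-\sum_\Gamma(\mathbf n_\Gamma^{\mathsf T}\mathbf S)\int_{x_0}^{x_1}\!\int_\Gamma f_{\mathbf w}(\mathbf y-\mathbf Sx)\,d\mathbf y\,dx .$$
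The inner integrals are logconcave in $x$ by Prékopa's theorem. Thus, almost everywhere on $K$, the derivative $q'$ is a finite linear combination of logconcave functions.

Take a compact subinterval of $K$ that avoids the endpoints of their supports. On it, each function is either zero or the exponential of a Lipschitz concave function. Hence $q''$ has bounded variation there and is differentiable almost everywhere, a contradiction. ∎

The hypotheses of Theorem 1 are also needed. For finitely many parameter values, convergence in Le Cam's distance implies convergence of the integral of any continuous, positively homogeneous function of the likelihoods [16]. Apply this to
$$\big(\mathcal L(\theta_0)^{1-\alpha}\mathcal L(\theta_1)^\alpha-\mathcal L((1-\alpha)\theta_0+\alpha\theta_1)\big)_+ ,$$
which vanishes for every model (3) by [1]. It must then vanish almost everywhere for any limit. Consequently, a continuous model with countably many outcomes is approximable on all compact sets by models (3) *if and only if* its likelihood is logconcave.

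Compactness cannot be dropped either. For $\psi=1$, every model (3) is uniformly continuous in $\mathbf x$ in the $L^1$ norm. The Poisson model with mean $e^x$ is logconcave but not uniformly continuous, so it cannot be approximated on all of $\mathbb R$.

## SIGNAL PROCESSING APPLICATIONS

Theorem 1 covers photon counts with positive means affine in the parameter, and linear measurements in Laplace or uniform noise. It also covers the coin (1), with error $O(1/n)$. On a compact parameter set, one convex quantizer with white Gaussian input noise can stand in for any of these.

If $\Delta_K<\varepsilon$, then $r$ independent observations from the two models are at distance at most $r\varepsilon$. Every estimator or detector with loss in $[0,1]$ therefore has a counterpart in the other model, whose risk differs by at most $r\varepsilon$ on $K$. In particular, any non-strict inequality between such optimal risks that holds for all convex-quantized Gaussian models holds for all logconcave models.

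The two-sided nature of the distance matters for privacy, one of the motivations of [1]. On a compact set of records, any release mechanism that forms a logconcave model can be approximated by a linear map, Gaussian noise, and aggregation into convex classes. The user can simulate the intended release. An adversary who sees the exact class learns no more than that release would reveal, up to $\varepsilon$.

These are structural statements. We have bounded only the dimension, while the gain and the number of regions in our construction are very large. Our quantizers are also not banks of scalar analog-to-digital converters, so we claim no converse to the diagonal-scale part of [1, Theorem 1].

## REFERENCES

[1] "Inferences from quantized data: Likelihood logconcavity," manuscript. See also P. del Aguila Pla, A. Boquet-Pujadas, and J. Jaldén, "Convex quantization preserves logconcavity," arXiv:2206.05598, 2022.

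[2] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[3] J. W. Pratt, "Concavity of the log likelihood," *J. Amer. Statist. Assoc.*, vol. 76, 1981.

[4] J. Burridge, "Some unimodality properties of likelihoods derived from grouped data," *Biometrika*, vol. 69, 1982.

[5] L. Dümbgen, P. Kolesnyk, and R. A. Wilke, "Bi-log-concave distribution functions," arXiv:1508.07825.

[6] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*, 1974.

[7] S. Artstein-Avidan, B. Klartag, and V. Milman, "The Santaló point of a function, and a functional form of the Santaló inequality," *Mathematika*, vol. 51, 2004.

[8] W. Xu and H. Yang, "On the converse of Prékopa's theorem and Berndtsson's theorem," arXiv:2501.11456, 2025.

[9] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos, "Efficient algorithms for learning from coarse labels," arXiv:2108.09805, 2021.

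[10] A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, and Z. Zhu, "Mean estimation from coarse data: Characterizations and efficient algorithms," arXiv:2602.23341, 2026.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] C. W. Ling and C. T. Li, "Vector quantization with error uniformly distributed over an arbitrary set," arXiv:2305.06788, 2023.

[13] Y. Ishai and E. Kushilevitz, "Randomizing polynomials: A new representation with applications to round-efficient secure computation," in *Proc. FOCS*, 2000.

[14] B. Applebaum, Y. Ishai, and E. Kushilevitz, "How to garble arithmetic circuits," *SIAM J. Comput.*, vol. 43, 2014.

[15] D. Beaver, "Efficient multiparty protocols using circuit randomization," in *Proc. CRYPTO*, 1991.

[16] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

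[17] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, vol. 18, 2002.

[18] C. Borell, "Convex set functions in $d$-space," *Period. Math. Hungar.*, vol. 6, 1975.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.
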